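# Structure preserving antitriangular factorizations: the admissible block patterns and a structurally backward stable solver for trees

Claude

*Autonomous unpublished manuscript*

The augmented matrix of the equality constrained indefinite least squares problem can be made block antitriangular by an orthogonal congruence that does not mix its blocks. We determine all block patterns for which this is possible. For a connected pattern, every nonsingular real symmetric matrix can be reduced in this way to blocks of bounded order if and only if the graph of the pattern is a tree with at most one loop, or has no loop and exactly one cycle, of even length. The best bound is 1 in the first case and the length of the cycle in the second. For the first case we also give a direct solver in working precision. Barring division by zero, underflow and overflow, its whole computed solution satisfies a blockwise nearby symmetric system, whatever the condition number. For the least squares problem this includes the Lagrange multipliers, for which ordinary substitution is shown to fail.

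*Keywords:* indefinite matrices; antitriangular factorization; saddle point systems; structured backward error; Lagrange multipliers.

## 1. Introduction

The equality constrained indefinite least squares (ILSE) problem is to minimize $(A\mathbf x-\mathbf b)^{\mathrm T}\Sigma_{pq}(A\mathbf x-\mathbf b)$ subject to $B\mathbf x=\mathbf d$, where $\Sigma_{pq}=\mathrm{diag}\{I_p,-I_q\}$. Its optimality conditions (see, e.g., Bojanczyk *et al.*, 2003) are

$$
\begin{bmatrix}0&0&B\\0&\Sigma_{pq}&A\\B^{\mathrm T}&A^{\mathrm T}&0\end{bmatrix}
\begin{bmatrix}\lambda\\ \mathbf s\\ \mathbf x\end{bmatrix}
=\begin{bmatrix}\mathbf d\\ \mathbf b\\ \mathbf 0\end{bmatrix}.\tag{1.1}
$$

Mastronardi & Van Dooren (2014) reduce this matrix to block antitriangular form by an orthogonal congruence that does not mix $\lambda$, $\mathbf s$ and $\mathbf x$. The rounding errors of the reduction therefore stay in the blocks where they are made. Their stability proof covers $\mathbf x$ and $\mathbf s$, which are found from equations in which no block is repeated. As they point out, it does not cover $\lambda$.

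This suggests two questions. Which block patterns allow such a reduction? And does the reduction lead to structural backward stability for all the unknowns?

Theorem 3.1 answers the first question completely. Trees with at most one loop can be reduced to blocks of order 1. Loopless graphs whose only cycle has even length $\ell$ can be reduced to blocks of order at most $\ell$, and this is sharp. No other connected pattern admits any bound.

With ordinary substitution, the answer to the second question is negative, already for (1.1). We therefore compute each multiplier from the combination of equations that is least sensitive to *symmetric* perturbations. Provided that it runs to completion, the resulting solver is structurally backward stable for every tree with at most one loop (Theorem 5.3). The same substitution solves symmetric antitriangular systems with a symmetric componentwise backward error.

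Several special cases and analogues are known. The antitriangular factorization is due to Mastronardi & Van Dooren (2013), and Pestana & Wathen (2014) studied it for saddle point matrices with two blocks. For patterns with more blocks, see Bradley & Greif (2026). Ito *et al.* (1994) treat block triangularization of partitioned matrices under similarity and equivalence. The result closest to Theorem 3.1 is that of Dmytryshyn (2024), who shows that collections of matrices have a simultaneous Schur form exactly for pseudoforest graphs. Under congruence, the loops and the parity of the cycle change the answer.

Concerning stability, symmetry can always be imposed on a normwise backward error (Bunch *et al.*, 1989), but not on a componentwise one (Rump, 2015). Sun (1999), Li & Liu (2004) and Khatun & Ahmad (2024) give formulas for structured backward errors of saddle point systems, which can greatly exceed the unstructured ones. Those formulas test a given solution, whereas our aim is to compute one that passes the test.

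Section 2 fixes the notation and Section 3 classifies the patterns. The substitution is described in Section 4 and analysed in Section 5. An example and the conclusions follow.

## 2. Background

### 2.1 *Definitions and notation*

All matrices are real. The indices $1,\dots,N$ are partitioned into blocks $I_1,\dots,I_k$, which need not be consecutive and may be void. We write $M_{ij}$ and $\mathbf f_i$ for submatrices and subvectors, $M(a,b)$ and $\mathbf f(a)$ for entries, and $P_i$ for the coordinate projector on $I_i$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

Let $G$ be a graph on $\{1,\dots,k\}$. Loops are allowed and count as edges, while cycles have length at least 3. A symmetric matrix $M$ has *pattern* $G$ if $M_{ij}=0$ whenever $ij$ is not an edge. The pattern of (1.1) is the path $\lambda,\mathbf x,\mathbf s$ with a loop at $\mathbf s$.

An orthogonal matrix $U$ is *structured* if each of its columns is supported in one block. Then $U^{\mathrm T}MU$ inherits a partition, for which it has the same pattern as $M$. A *structured antitriangular factorization* of a nonsingular symmetric $M$ is

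$$
T=U^{\mathrm T}MU=\begin{bmatrix}0&0&Y\\0&W&Z\\Y^{\mathrm T}&Z^{\mathrm T}&X\end{bmatrix},\tag{2.1}
$$

with $U$ structured, $W=\mathrm{diag}\{W_1,W_2,\dots\}$, and $Y$ block lower antitriangular, i.e., zero above its square antidiagonal blocks $Y_1,Y_2,\dots$. Either $Y$ or $W$ may be void.

The *width* of (2.1) is the largest order of the $Y_a$ and $W_b$. It is the order of the largest system met in block substitution. The trivial factorization $W_1=M$ has width $N$. We denote by $\mathrm{wd}(M)$ the least width, and by $\mathrm{wd}(G)$ its supremum over all nonsingular symmetric matrices with pattern $G$, of any block sizes.

We use the standard model of floating point arithmetic with unit roundoff $\epsilon$, without underflow or overflow (Higham, 2002). The letter $c$ stands for quantities bounded by fixed polynomials in $N$, and we assume that $c\epsilon$ is small.

### 2.2 *Deflating subspaces*

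A subspace $\mathcal U$ is *graded* if it is the direct sum of subspaces $\mathcal U_i$ of the blocks. It is *deflating* if both $\mathcal U$ and $M\mathcal U$ are graded. Equivalently, it is invariant under all $P_i$ and $M^{-1}P_iM$, so intersections of deflating subspaces are deflating. It is *neutral* if $\mathcal U\perp M\mathcal U$.

LEMMA 2.1 Let $M$ be nonsingular and symmetric with pattern $G$, let $\mathcal U$ be deflating, and put $\mathcal V=M\mathcal U$.

(a) If $\mathcal U$ is neutral, then $\mathrm{wd}(M)\leqslant\max\{\dim\mathcal U,\mathrm{wd}(M')\}$, where the compression $M'$ of $M$ to $(\mathcal U\oplus\mathcal V)^\perp$ is nonsingular and has pattern $G$.

(b) There is a chain of deflating subspaces from $0$ to $\mathbb R^N$ whose dimensions increase in steps of at most $\mathrm{wd}(M)$.

(c) If each nonvoid block row has exactly two nonzero blocks, both square and nonsingular, then $M_{ij}\mathcal U_j=\mathcal V_i$ whenever $M_{ij}\ne0$.

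*Proof.* (a) Form a structured $U$ from bases of $\mathcal U$, $(\mathcal U\oplus\mathcal V)^\perp$ and $\mathcal V$, in this order. Then $U^{\mathrm T}MU$ has the zero blocks of (2.1), with $M'$ in the middle, so $M'$ is nonsingular. Now factorize $M'$.

(b) Partition $T$ according to the $Y_a$ and $W_b$. The nonzero entries of any set of leading block columns lie in as many rows as the set has columns. Hence $M$ maps the span of the corresponding columns of $U$ onto a span of columns of $U$. Both spans are graded.

(c) We always have $M_{ij}\mathcal U_j\subseteq\mathcal V_i$. Summed over the nonzero blocks, the dimensions of the two sides are $2\dim\mathcal U$ and $2\dim\mathcal V$, which are equal. □

Our lower bounds also use an elementary fact:

$$
\text{if each member of a chain from $0$ to $\mathbb R^N$ contains $\mathcal X$ or meets it trivially, some step is at least $\dim\mathcal X$.}\tag{2.2}
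$$

## 3. Reduction to antitriangular form

THEOREM 3.1 Let $G$ be connected, with at least one edge.

(i) If $G$ is a tree with at most one loop, then $\mathrm{wd}(G)=1$.

(ii) If $G$ has no loop and exactly one cycle, of even length $\ell$, then $\mathrm{wd}(G)=\ell$.

(iii) In all other cases, $\mathrm{wd}(G)=\infty$.

The proof occupies the rest of this section.

### 3.1 *Trees with at most one loop*

Take as root the vertex with the loop, or any vertex if there is none. Let $i$ be a leaf other than the root, with neighbour $j$. The only nonzero block of block row $i$ is $M_{ij}$, which therefore has full row rank. Householder transformations give

$$
M_{ij}=[\,0\ \ Y_1\,]Q^{\mathrm T},
$$

with $Y_1$ nonsingular and lower antitriangular. Apply $Q$ to block $j$, move $I_i$ to the front, and move the last $|I_i|$ indices of $I_j$ to the end. The middle matrix is nonsingular with pattern $G-i$, and we repeat the step on it.

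After $k-1$ steps we obtain (2.1), with $Y$ lower antitriangular and $W$ contained in the root block. Diagonalizing $W$ proves (i). For (1.1), this is essentially the reduction of Mastronardi & Van Dooren (2014).

### 3.2 *One even cycle*

Remove leaves as above until only the cycle $1,\dots,\ell$ remains, and take indices modulo $\ell$. By Lemma 2.1(a) and induction on $N$, the upper bound follows if we find a nonzero neutral deflating subspace of dimension at most $\ell$.

Suppose that $M_{ij}$ has a nonzero null vector for some edge $ij$. Then $M$ maps this vector from block $j$ into the other neighbour of $j$, so its span is neutral and deflating.

Otherwise, all these blocks and their transposes are injective, hence square and nonsingular. We then argue as for the periodic Schur form (Bojanczyk *et al.*, 1992). Let $\mathcal U_1$ be an invariant subspace, of dimension 1 or 2, of

$$
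(M_{\ell,1}^{-1}M_{\ell,\ell-1})\cdots(M_{23}^{-1}M_{21}),
$$

and put $\mathcal U_{i+1}=M_{i,i+1}^{-1}M_{i,i-1}\mathcal U_{i-1}$ for even $i$. The sum $\mathcal U$ of the $\mathcal U_j$ with $j$ odd has dimension at most $\ell$. It is mapped into $\bigoplus_{i\text{ even}}M_{i,i-1}\mathcal U_{i-1}$, which has the same dimension. Thus $\mathcal U$ is deflating and neutral.

For the lower bound, take blocks of order 2 on the cycle and void blocks elsewhere. Let $M_{i,i+1}=I$ for $i<\ell$, and let $M_{\ell1}=R$ be the rotation through $\pi/2$. Since $R\pm I$ are nonsingular, $M$ maps the space $\mathcal X$ of the odd blocks bijectively onto that of the even blocks. So $M$ is nonsingular and $\mathcal X$ is deflating. For a deflating $\mathcal U\subseteq\mathcal X$, Lemma 2.1(c) gives

$$
\mathcal U_1=\mathcal U_3=\dots=\mathcal U_{\ell-1}=R\,\mathcal U_1 .
$$

Hence $\mathcal U$ is $0$ or $\mathcal X$. Lemma 2.1(b) and (2.2) give $\mathrm{wd}(M)\geqslant\dim\mathcal X=\ell$, which proves (ii).

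### 3.3 *An odd cycle or two loops*

Here and in Section 3.4 we use the positive definite matrices

$$
X_1=\mathrm{diag}\{1,\dots,n\},\qquad X_2=I+\mathbf 1\mathbf 1^{\mathrm T}.
$$

Their only common invariant subspaces are $0$ and $\mathbb R^n$, since those of $X_1$ are coordinate subspaces and $X_2$ has no zero entry.

Let $H\subseteq G$ be an odd cycle or a path with a loop at each end, on vertices $1,\dots,h$. There is a nonsingular symmetric $S$ of order $h$ whose nonzero entries correspond exactly to the edges of $H$. For the cycle, take the adjacency matrix, whose determinant is 2. For the path, take generic entries: the determinant is a nonzero polynomial because the vertices can be covered by disjoint edges and loops. In both cases the bipartite graph linking the rows and columns of $S$ is a single cycle.

Put

$$
M=D(S\otimes I_n)D,\qquad D=\mathrm{diag}\{D_1,\dots,D_h\}=\mathrm{diag}\{X_1^{1/2},X_2^{1/2},I,\dots,I\}.
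$$

By Lemma 2.1(c) and connectivity, for each deflating $\mathcal U$ there is one subspace $\mathcal L\subseteq\mathbb R^n$ with

$$
\mathcal U_i=D_i^{-1}\mathcal L,\qquad (M\mathcal U)_i=D_i\mathcal L\qquad\text{for all }i .
$$

If $\mathcal U$ is neutral, then $\mathcal L\perp\mathcal L$, so $\mathcal U=0$. Consequently, $Y$ is void in every factorization (2.1). The columns of $U$ belonging to $W_1$ then span a graded $\mathcal U$ with $M\mathcal U=\mathcal U$. Its $\mathcal L$ is invariant under $X_1$ and $X_2$, so $\mathcal L=\mathbb R^n$. Thus $\mathrm{wd}(M)=hn$, with $n$ arbitrary.

### 3.4 *The remaining patterns*

Now $G$ has no odd cycle and at most one loop. It has a cycle, and in addition a loop or a second cycle. Form the bipartite graph with a row vertex and a column vertex for each vertex of $G$, joining row $i$ to column $j$ when $ij$ is an edge of $G$. It consists of two copies of the loopless graph, linked by an edge if there is a loop.

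Each component of this graph has more edges than vertices. Pruning the leaves of one component gives a connected graph $H$ with all degrees at least 2 and some degree at least 3. In such a graph, every directed edge can be reached from every other by a nonbacktracking walk (Kotani & Sunada, 2000; Glover & Kempton, 2021).

Write the edges of $H$ as $e=(i,j)$, with the row vertex first. Write $e\to e'=(i',j')$ if $(i,j')$ is an edge of $H$, $i\ne i'$ and $j\ne j'$. This says that $j,i,j',i'$ is a nonbacktracking walk. Since $H$ is bipartite, the relation $\to$ is strongly connected. A vertex of degree at least 3 yields an edge $e_0$ with two different successors $e_1$ and $e_2$.

Let $K$ have $n\times n$ blocks indexed by pairs of edges of $H$, with

$$
K_{e_0e_1}=X_1,\qquad K_{e_0e_2}=X_2,\qquad K_{ee'}=I\ \text{ for all other } e\to e',
$$

and zero blocks elsewhere. For small $\delta\ne0$, put

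$$
C=I+\delta K,\qquad M=\begin{bmatrix}0&C\\C^{\mathrm T}&0\end{bmatrix}.
$$

For $e=(i,j)$, assign the rows of $C$ indexed by $e$ to block $i$, and its columns indexed by $e$ to block $j$. Then $M$ is nonsingular with pattern $G$. We study it to first order in $\delta$, in the spirit of the local quivers of Adriaenssens & Le Bruyn (2003).

Let $R_i$ and $S_j$ be the coordinate projectors on the edges with row vertex $i$ and column vertex $j$, respectively. On vectors of the form $[\mathbf 0^{\mathrm T},\mathbf x^{\mathrm T}]^{\mathrm T}$, the matrices $P_j$ and $M^{-1}P_iM$ act as $S_j$ and $C^{-1}R_iC$.

Suppose that $\mathrm{wd}(M)<n$ for all small $\delta\neq0$. Intersecting the chain of Lemma 2.1(b) with this subspace gives a chain with steps less than $n$, invariant under all $S_j$ and all

$$
C^{-1}R_iC=R_i+\delta(R_iK-KR_i)+\mathcal O(\delta^2).
$$

By compactness, these chains converge along some sequence $\delta\to0$ on which their dimensions are constant. The limit chain is invariant under $R_i$ and $S_j$, hence under the projectors $E_e=R_iS_j$ on single edges. For $j\ne j'$, it is also invariant under

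$$
\lim_{\delta\to0}\delta^{-1}S_jC^{-1}R_iCS_{j'}=S_j(R_iK-KR_i)S_{j'} .
$$

Multiplying by $E_e$ and $E_{e'}$ shows that it is invariant under $E_eKE_{e'}$ whenever $e\to e'$.

For $a=1,2$, multiply these matrices along $e_0\to e_a$ followed by a shortest path back to $e_0$. The only nonzero block of the product is $X_a$, in position $(e_0,e_0)$. Each member of the limit chain therefore contains the range of $E_{e_0}$ or meets it trivially. This range has dimension $n$, contradicting (2.2).

So $\mathrm{wd}(G)\geqslant n$ for every $n$, and Theorem 3.1 is proved. □

## 4. Solution of the antitriangular system

We now solve $T\mathbf y=\mathbf f$, where $T$ has the form (2.1) and

$$
\text{$Y$ is nonsingular lower antitriangular of order $m$, and no nonzero entry of $W$ links different blocks $I_i$.}\tag{4.1}
$$

The reduction of Section 3.1 achieves this without diagonalizing $W$. In this section, however, the partition and the pattern are arbitrary. Void blocks are discarded.

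Put $\alpha_{ij}=\|T_{ij}\|$ and $\tau_i=\|\mathbf f_i\|$. A perturbation $\Delta=(E,\mathbf h)$ of $(T,\mathbf f)$ is *admissible* if $E$ is symmetric and zero blocks are not perturbed. Admissible perturbations form a Euclidean space with the norm

$$
\|\Delta\|_*^2=\frac12\sum_{i,j}\frac{\|E_{ij}\|^2}{\alpha_{ij}^2}+\sum_i\frac{\|\mathbf h_i\|^2}{\tau_i^2},
$$

where the sums run over the nonzero blocks.

**Step 1. The last $N-m$ unknowns**

Compute the last $m$ unknowns by substitution with $Y$, and update the middle right-hand side with $Z$. Then solve with $W$, using a separate Householder QR factorization for each block.

**Step 2. Choosing a combination of equations**

The remaining unknowns $\mathbf y(t)$ are found for $t=m,\dots,1$, each by Steps 2 and 3. Fix $t$, and put

$$
t'=N+1-t,\qquad J=\{t+1,\dots,t'\}.
$$

Let $\mathbf y$ hold the entries computed so far, with zeros in the first $t$ places. Let $\mathbf r=\mathbf f-T\mathbf y$, and let $\mathbf e$ be the $t'$th unit vector.

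In exact arithmetic, all equations in $J$ but the last are already satisfied. Hence the new unknown is

$$
\theta/T(t',t),\qquad \theta=\mathbf z^{\mathrm T}\mathbf r,\tag{4.2}
$$

for *any* $\mathbf z$ supported on $J$ with $\mathbf z^{\mathrm T}\mathbf e=1$. Ordinary substitution takes $\mathbf z=\mathbf e$.

Let $\Gamma(\mathbf z)$ be the admissible perturbation with blocks $\alpha_{ij}^2(\mathbf z_i\mathbf y_j^{\mathrm T}+\mathbf y_i\mathbf z_j^{\mathrm T})$ and $-\tau_i^2\mathbf z_i$. Then

$$
\mathbf z^{\mathrm T}(E\mathbf y-\mathbf h)=\langle\Gamma(\mathbf z),\Delta\rangle_*\quad\text{for every admissible }\Delta=(E,\mathbf h).\tag{4.3}
$$

We choose $\mathbf z$ to minimize $\|\Gamma(\mathbf z)\|_*$, and call the minimum $\sigma$.

To find it, split $\mathbf y=\mathbf u+\mathbf o$, with $\mathbf u$ supported on $J$ and $\mathbf o$ on the indices greater than $t'$. Write $\mathbf z_i=\pi_i\mathbf u_i+\mathbf z_i^\perp$ with $\mathbf z_i^\perp\perp\mathbf u_i$, and put

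$$
\rho_i^2=\tau_i^2+\sum_j\alpha_{ij}^2\|\mathbf o_j\|^2,\qquad
\omega_i^2=\tau_i^2+\sum_j\alpha_{ij}^2\|\mathbf y_j\|^2 .
$$

The five terms of

$$
\mathbf z_i\mathbf y_j^{\mathrm T}+\mathbf y_i\mathbf z_j^{\mathrm T}
=(\pi_i+\pi_j)\mathbf u_i\mathbf u_j^{\mathrm T}+\mathbf z_i^\perp\mathbf u_j^{\mathrm T}+\mathbf u_i(\mathbf z_j^\perp)^{\mathrm T}+\mathbf z_i\mathbf o_j^{\mathrm T}+\mathbf o_i\mathbf z_j^{\mathrm T}
$$

are mutually orthogonal. Using also the symmetry of $T$, we get

$$
\|\Gamma(\mathbf z)\|_*^2=\sum_i\omega_i^2\|\mathbf z_i^\perp\|^2+\sum_l\gamma_l^2a_l(\pi)^2,\qquad
\mathbf z^{\mathrm T}\mathbf r=\sum_i(\mathbf z_i^\perp)^{\mathrm T}\mathbf r_i+\sum_l\beta_la_l(\pi),\tag{4.4}
$$

where $l$ runs over the vertices and ordered pairs in Table 1.

TABLE 1 *The terms of* (4.4)

| $l$ | $a_l(\pi)$ | $\gamma_l$ | $\beta_l$ |
|---|---|---|---|
| $i$ | $\pi_i$ | $\rho_i\lVert\mathbf u_i\rVert$ | $\mathbf u_i^{\mathrm T}(\mathbf f-T\mathbf o)_i$ |
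| $(i,j)$ | $\pi_i+\pi_j$ | $\alpha_{ij}\lVert\mathbf u_i\rVert\,\lVert\mathbf u_j\rVert/\sqrt2$ | $-\mathbf u_i^{\mathrm T}T_{ij}\mathbf u_j/2$ |

By the Cauchy–Schwarz inequality,

$$
\text{the moduli of the products forming $\beta_l$ sum to at most }\sqrt{k+1}\,\gamma_l.\tag{4.5}
$$

In particular, terms with $\gamma_l=0$ can be dropped.

**Step 3. Evaluating the combination**

Let $t'\in I_\nu$, and put $\xi=\mathbf y(t')$ and $\omega=\omega_\nu$. If $\xi\omega=0$, then (4.4) shows that $\mathbf z=\mathbf e$ is optimal and $\sigma=\omega$. In that case we take $\theta=\mathbf r(t')$.

Otherwise, let $\pi^*$ minimize $\sum_l\gamma_l^2a_l(\pi)^2$ subject to $\pi_\nu=1$. Compute the numbers $v_l=\gamma_la_l(\pi^*)$ directly, as in Lemma A.1, and then

$$
\phi=\sum_lv_l^2,\qquad \psi=\sum_l\frac{v_l\beta_l}{\gamma_l},\qquad
\mathbf g=\mathbf e_\nu-\frac{\xi\,\mathbf u_\nu}{\|\mathbf u_\nu\|^2}.
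$$

The entry $\mathbf g(t')=(\|\mathbf u_\nu\|^2-\xi^2)/\|\mathbf u_\nu\|^2$ is formed without subtraction, by summing the squares of the other entries of $\mathbf u_\nu$.

The constraint on $\mathbf z$ reads $\pi_\nu\xi+\mathbf g^{\mathrm T}\mathbf z_\nu^\perp=1$, and (4.4) gives $\|\Gamma(\mathbf z)\|_*^2\geqslant\phi\pi_\nu^2+\omega^2\|\mathbf z_\nu^\perp\|^2$. By the Cauchy–Schwarz inequality, the minimum is attained at $\pi=\zeta_1\pi^*$, $\mathbf z_\nu^\perp=\zeta_2\mathbf g$ and $\mathbf z_i^\perp=\mathbf 0$ for $i\neq\nu$, where

$$
\zeta_1=\frac{\xi\omega^2}{\xi^2\omega^2+\phi\|\mathbf g\|^2},\qquad
\zeta_2=\frac{\phi}{\xi^2\omega^2+\phi\|\mathbf g\|^2}.
$$

Thus

$$
\theta=\zeta_1\psi+\zeta_2\,\mathbf g^{\mathrm T}\mathbf r_\nu,\qquad
\sigma^2=\zeta_1^2\phi+\zeta_2^2\omega^2\|\mathbf g\|^2 .\tag{4.6}
$$

We evaluate $\theta$ from (4.6) and $\mathbf y(t)$ from (4.2). The point of this formula is that the repeated blocks $T_{ij}$ and $T_{ji}$ enter $\psi$ together, with a coefficient $\pi_i+\pi_j$ that is never formed by addition.

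The vectors $\mathbf f-T\mathbf o$ for all $t$ are partial sums that can be stored after Step 1. The vectors $T_{ij}\mathbf u_j$ are updated by adding columns as $J$ grows. Steps 2 and 3 therefore cost $\mathcal O(kN^2+k^4N)$ operations in all. For a fixed pattern, this is of lower order than the $\mathcal O(N^3)$ bound for the reduction.

## 5. Stability

Computed quantities carry a hat. We first bound the error of one step.

LEMMA 5.1 Let $\theta$ and $\sigma$ be the exact values determined by the entries already computed. Then $|\hat\theta-\theta|\leqslant c\epsilon\sigma$.

*Proof.* The moduli of the products forming an entry of $\mathbf r_\nu$ sum to at most $\sqrt{k+1}\,\omega$. This settles the case $\xi\omega=0$.

In the other case, $\omega$, the $\gamma_l$ and the entries of $\mathbf g$ are computed without subtraction, so their relative errors are at most $c\epsilon$. By Lemma A.1, the same holds for $\phi$, and hence for $\zeta_1$ and $\zeta_2$. Lemma A.1 and (4.5) give

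$$
|\psi|\leqslant c\sqrt\phi,\qquad|\hat\psi-\psi|\leqslant c\epsilon\sqrt\phi .
$$

Likewise, $\mathbf g^{\mathrm T}\mathbf r_\nu$ has modulus at most $c\,\omega\|\mathbf g\|$ and is computed with error at most $c\epsilon\,\omega\|\mathbf g\|$. By (4.6), both $|\zeta_1|\sqrt\phi$ and $\zeta_2\omega\|\mathbf g\|$ are at most $\sigma$. □

THEOREM 5.2 Let $T$ satisfy (2.1) and (4.1), for any partition. If no division by zero occurs, the algorithm of Section 4 gives

$$
(T+\Delta T)\hat{\mathbf y}=\mathbf f+\Delta\mathbf f,\qquad \Delta T=\Delta T^{\mathrm T},\qquad
\|\Delta T_{ij}\|\leqslant c\epsilon\|T_{ij}\|,\qquad\|\Delta\mathbf f_i\|\leqslant c\epsilon\|\mathbf f_i\| .
$$

*Proof.* In Step 1, the substitution and the update are exact for entrywise relative perturbations of $Y$, $Z$ and $\mathbf f$ of size $c\epsilon$. Each QR solve is exact for a normwise relative perturbation of its block of $W$ of that size (Higham, 2002, Chapter 8 and Section 19.3). This perturbation can be taken symmetric at the cost of a factor $\sqrt2$ (Bunch *et al.*, 1989).

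Mirror the perturbations of $Y$ and $Z$ into the last $m$ rows, which Step 1 does not use. We obtain data $(\tilde T,\tilde{\mathbf f})$ of the same antitriangular form, which differ from $(T,\mathbf f)$ by an admissible perturbation of norm at most $c\epsilon$. Their first $N-m$ equations hold exactly.

Let $\mathbf y^{(t)}$ be $\hat{\mathbf y}$ with its first $t$ entries set to zero. Let $\mathcal E_t$ be the space of admissible $(E,\mathbf h)$ that vanish in the first $t$ rows, and hence in the first $t$ columns of $E$. For $t=m,\dots,0$, we construct $\Delta_t=(E_t,\mathbf h_t)\in\mathcal E_t$ such that

$$
\text{the first $N-t$ equations of }(\tilde T+E_t)\mathbf y^{(t)}=\tilde{\mathbf f}+\mathbf h_t\text{ hold.}\tag{5.1}
$$

We start with $\Delta_m=0$.

Given $\Delta_t$ with $t\geqslant1$, use the notation of Step 2, with $\mathbf y=\mathbf y^{(t)}$ and $\mathbf z$ optimal. Define

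$$
L:\mathcal E_t\to\mathbb R^J,\qquad L(E,\mathbf h)=(E\mathbf y-\mathbf h)|_J,\qquad
\tilde{\mathbf r}=(\tilde{\mathbf f}-\tilde T\mathbf y)|_J .
$$

By (5.1), $L\Delta_t=\tilde{\mathbf r}-\theta_0\mathbf e$ for some scalar $\theta_0$. Put $\theta_1=\tilde T(t',t)\hat{\mathbf y}(t)$. Column $t$ of $\tilde T$ vanishes above row $t'$, and perturbations in $\mathcal E_t$ leave the first $t$ equations unchanged. It therefore suffices to find $\Delta_{t-1}\in\mathcal E_t$ with

$$
L\Delta_{t-1}=\tilde{\mathbf r}-\theta_1\mathbf e .\tag{5.2}
$$

Let $\tilde\theta=\mathbf z^{\mathrm T}\tilde{\mathbf r}$. Applying (4.3) to $(T,\mathbf f)$ and to $(\tilde T-T,\tilde{\mathbf f}-\mathbf f)$ gives $|\theta|\leqslant c\sigma$ and $|\tilde\theta-\theta|\leqslant c\epsilon\sigma$. Also, $|\theta_1-\hat\theta|\leqslant c\epsilon|\hat\theta|$. With Lemma 5.1, this yields

$$
|\tilde\theta-\theta_1|\leqslant c\epsilon\sigma .\tag{5.3}
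$$

The perturbation $\Gamma=\Gamma(\mathbf z)$ lies in $\mathcal E_t$, so $\Gamma=L^*\mathbf z$ by (4.3). Hence

$$
\langle\Gamma,\Delta_t\rangle_*=\tilde\theta-\theta_0 .
$$

If $\sigma=0$, then $\theta_0=\tilde\theta=\theta_1$, and we take $\Delta_{t-1}=\Delta_t$.

Otherwise, since $\mathbf z$ minimizes $\|L^*\mathbf z\|_*$ subject to $\mathbf z^{\mathrm T}\mathbf e=1$, we have $L\Gamma=\sigma^2\mathbf e$. Then

$$
\Delta_{t-1}=\Delta_t+\frac{\theta_0-\theta_1}{\sigma^2}\,\Gamma
$$

satisfies (5.2). Its component orthogonal to $\Gamma$ is that of $\Delta_t$, while $\langle\Gamma,\Delta_{t-1}\rangle_*=\tilde\theta-\theta_1$. By (5.3),

$$
\|\Delta_{t-1}\|_*^2\leqslant\|\Delta_t\|_*^2+(c\epsilon)^2 .
$$

Earlier errors are thus never amplified, and $\|\Delta_0\|_*\leqslant\sqrt m\,c\epsilon$. Equation (5.1) for $t=0$ is the assertion. □

Taking every index as a block gives the following special case. If $Y$ is antitriangular and $W$ is diagonal, the backward error is symmetric and componentwise: $|\Delta T|\leqslant c\epsilon|T|$ and $|\Delta\mathbf f|\leqslant c\epsilon|\mathbf f|$.

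THEOREM 5.3 Let $M$ be nonsingular and symmetric, and let its pattern be a tree with at most one loop. Solve $M\mathbf y=\mathbf f$ by the reduction of Section 3.1 (without diagonalizing $W$), the algorithm of Section 4 and back transformation. If no division by zero occurs, then

$$
(M+\Delta M)\hat{\mathbf y}=\mathbf f+\Delta\mathbf f,\qquad\Delta M=\Delta M^{\mathrm T},\qquad
\|\Delta M_{ij}\|\leqslant c\epsilon\|M_{ij}\|,\qquad\|\Delta\mathbf f_i\|\leqslant c\epsilon\|\mathbf f_i\| .
$$

*Proof.* Each Householder transformation acts within one block, and only one triangle of the matrix is stored. We can therefore apply the standard analysis (Higham, 2002, Section 19.3) to each block separately. It shows that the computed antitriangular system is the exact transform, by an exactly orthogonal structured $U$, of data perturbed as stated.

Let $\hat{\mathbf w}$ be the computed solution of that system. Since $U$ preserves the norm of every block, Theorem 5.2 gives $M'U\hat{\mathbf w}=\mathbf f'$, with $(M',\mathbf f')$ again perturbed as stated.

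The back transformation returns $\hat{\mathbf y}=(I+F)U\hat{\mathbf w}$, with $F$ block diagonal and $\|F\|\leqslant c\epsilon$. The required data are $(I+F)^{-\mathrm T}M'(I+F)^{-1}$ and $(I+F)^{-\mathrm T}\mathbf f'$. □

COROLLARY 5.4 Apply this method to a nonsingular system (1.1), and assume that no division by zero occurs. There are $\tilde A,\tilde B,\tilde{\mathbf b},\tilde{\mathbf d},\tilde{\mathbf s}$, within normwise relative distance $c\epsilon$ of $A,B,\mathbf b,\mathbf d,\hat{\mathbf s}$, respectively, such that $(\hat\lambda,\tilde{\mathbf s},\hat{\mathbf x})$ solves (1.1) exactly for the perturbed data and the same $\Sigma_{pq}$.

*Proof.* Theorem 5.3 gives perturbed blocks $A'$, $\tilde B$, $\mathbf b'$, $\tilde{\mathbf d}$ and $\Sigma_{pq}+E$, with $E$ symmetric. As in Mastronardi & Van Dooren (2014, Lemma A.1), the matrix $S=(I+E\Sigma_{pq})^{-1/2}$ satisfies

$$
S(\Sigma_{pq}+E)S^{\mathrm T}=\Sigma_{pq},\qquad \|S-I\|\leqslant c\epsilon.
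$$

Take $\tilde A=SA'$, $\tilde{\mathbf b}=S\mathbf b'$ and $\tilde{\mathbf s}=S^{-\mathrm T}\hat{\mathbf s}$. □

Thus $\hat{\mathbf x}$ and $\hat\lambda$ satisfy the optimality conditions of one and the same nearby ILSE problem. They are its minimizer and multiplier provided that $\tilde B$ has full row rank and $\tilde A^{\mathrm T}\Sigma_{pq}\tilde A$ is positive definite on $\mathrm{Ker}\,\tilde B$.

## 6. An example

We show that Corollary 5.4 fails for ordinary substitution. Consider IEEE double precision, with $\epsilon=2^{-53}$. Let $\kappa=2^j$ with $3\leqslant j\leqslant53$, and put $\mu=\kappa\epsilon/4$. The data

$$
A=[\,1\ \ 1\,],\qquad\mathbf b=0,\qquad\Sigma_{pq}=1,\qquad
B=\begin{bmatrix}0&1/\kappa\\1&1\end{bmatrix},\qquad
\mathbf d=\begin{bmatrix}1\\1+\mu\end{bmatrix}
$$

are machine numbers, and (1.1) is already antitriangular. The only rounding error in ordinary substitution is $\mathrm{fl}(1+\mu-\kappa)=1-\kappa$. The result is

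$$
\hat{\mathbf x}=[\,1-\kappa,\ \kappa\,]^{\mathrm T},\qquad\hat s=-1,\qquad\hat\lambda=[\,0,\ 1\,]^{\mathrm T}.
$$

Suppose that $(\hat\lambda,\tilde s,\hat{\mathbf x})$ solves (1.1) for some $\tilde s$, after relative perturbations of $A,B,\mathbf b,\mathbf d$ of size at most $\delta\leqslant\mu/8\leqslant1/32$. Then $\tilde{\mathbf b}=0$, and the three equations give

$$
\tilde s^2=\hat\lambda^{\mathrm T}\tilde{\mathbf d}\geqslant1+\mu-1.61\,\delta .
$$

The last equation alone gives

$$
\tilde s^2=\frac{\|\tilde B^{\mathrm T}\hat\lambda\|^2}{\|\tilde A\|^2}\leqslant\left(\frac{1+1.01\,\delta}{1-\delta}\right)^2\leqslant1+4.3\,\delta .
$$

Hence $\mu\leqslant6\delta$, a contradiction.

The structured backward error of $(\hat\lambda,\hat{\mathbf x})$ is therefore at least $\kappa\epsilon/32$. It grows at least in proportion to the condition number of $B$, which is about $2\kappa$.

## 7. Conclusions

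Among connected block patterns, only trees with at most one loop and loopless graphs with a single, even, cycle admit structured antitriangular factorizations of bounded width. For the first class, a modified substitution makes the whole solution structurally backward stable, Lagrange multipliers included, at an extra cost of $\mathcal O(N^2)$ operations for a fixed pattern. We have not proved a corresponding stability result for the even cycle, nor optimized the polynomial factors $c$.

## References

Adriaenssens, J. & Le Bruyn, L. (2003) Local quivers and stable representations. *Comm. Algebra*, **31**, 1777–1797.

Bojanczyk, A., Golub, G. H. & Van Dooren, P. (1992) The periodic Schur decomposition: algorithms and applications. *Proc. SPIE*, **1770**, 31–42.

Bojanczyk, A., Higham, N. J. & Patel, H. (2003) The equality constrained indefinite least squares problem: theory and algorithms. *BIT*, **43**, 505–517.

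Bradley, S. & Greif, C. (2026) Classification of double saddle-point systems. Preprint, arXiv:2605.14157.

Bunch, J. R., Demmel, J. W. & Van Loan, C. F. (1989) The strong stability of algorithms for solving symmetric linear systems. *SIAM J. Matrix Anal. Appl.*, **10**, 494–499.

Dmytryshyn, A. (2024) Schur decomposition of several matrices. *Linear Multilinear Algebra*, **72**.

Glover, C. & Kempton, M. (2021) Some spectral properties of the non-backtracking matrix of a graph. *Linear Algebra Appl.*, **618**, 37–57.

Higham, N. J. (2002) *Accuracy and Stability of Numerical Algorithms*, 2nd edn. Philadelphia: SIAM.

Ito, H., Iwata, S. & Murota, K. (1994) Block-triangularizations of partitioned matrices under similarity/equivalence transformations. *SIAM J. Matrix Anal. Appl.*, **15**, 1226–1255.

Khatun, P. & Ahmad, S. S. (2024) Sparsity-preserving structured backward error analysis for double saddle point problems. Preprint, arXiv:2408.14019.

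Kotani, M. & Sunada, T. (2000) Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo*, **7**, 7–25.

Li, X. & Liu, X. (2004) Structured backward errors for structured KKT systems. *J. Comput. Math.*, **22**, 605–610.

Mastronardi, N. & Van Dooren, P. (2013) The antitriangular factorization of symmetric matrices. *SIAM J. Matrix Anal. Appl.*, **34**, 173–196.

Mastronardi, N. & Van Dooren, P. (2014) A structurally backward stable algorithm for solving the indefinite least squares problem with equality constraints. *IMA J. Numer. Anal.*, doi:10.1093/imanum/dru004.

Pestana, J. & Wathen, A. J. (2014) The antitriangular factorization of saddle point matrices. *SIAM J. Matrix Anal. Appl.*, **35**, 339–353.

Rump, S. M. (2015) The componentwise structured and unstructured backward errors can be arbitrarily far apart. *SIAM J. Matrix Anal. Appl.*, **36**, 385–392.

Sun, J.-G. (1999) Structured backward errors for KKT systems. *Linear Algebra Appl.*, **288**, 75–88.

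Vavasis, S. A. (1994) Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Anal. Appl.*, **15**, 1108–1131.

## Appendix

### A.1 *Weighted minimization lemma*

The weights in Step 3 can differ by arbitrarily many orders of magnitude. We handle this with a basis of maximum weight, an idea taken from Vavasis (1994).

LEMMA A.1 Let at most $k^2+k$ linear forms $a_l$ on $\mathbb R^k$ be given, each equal to some $\pi_i$ or $\pi_i+\pi_j$, with weights $\gamma_l>0$ known to relative accuracy $c\epsilon$. Let $\mathbf v$ be the vector of least norm among those of the form $(\gamma_la_l(\pi))_l$ with $\pi_\nu=1$. In $\mathcal O(k^4)$ operations one can compute $\hat{\mathbf v}$ with $\|\hat{\mathbf v}-\mathbf v\|\leqslant c\epsilon\|\mathbf v\|$.

*Proof.* Each equation $a_l(\pi)=0$ reads $\pi_i=0$ or $\pi_i=-\pi_j$. The solutions of any set of such equations therefore have a basis with entries $0,\pm1$, found by traversing a graph. In particular, linear dependence of the forms can be decided exactly.

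If the form $\pi_\nu$ is not in the span of the $a_l$, then $\mathbf v=\mathbf 0$. Otherwise, select a basis $\{a_j:j\in\mathcal B\}$ of this span greedily, in order of decreasing computed weight, and write

$$
a_l=\sum_{j\in\mathcal B}H_{lj}a_j,\qquad \pi_\nu=\sum_{j\in\mathcal B}\eta_ja_j(\pi).
$$

For each $j\in\mathcal B$, some vector $\chi$ with entries $0,\pm1$ is annihilated by all the other basis forms but not by $a_j$. Hence $H_{lj}=a_l(\chi)/a_j(\chi)$ and $\eta_j=\chi_\nu/a_j(\chi)$. These numbers lie in $\{0,\pm\frac12,\pm1,\pm2\}$ and are obtained exactly. By the greedy choice, $H_{lj}\ne0$ implies $\hat\gamma_l\leqslant\hat\gamma_j$, and so $\gamma_l\leqslant2\gamma_j$.

Put $F_{lj}=\gamma_lH_{lj}/\gamma_j$ and $w_j=\eta_j/\gamma_j$. In the free variables $x_j=\gamma_ja_j(\pi)$, the problem is to minimize $\|F\mathbf x\|$ subject to $\mathbf w^{\mathrm T}\mathbf x=1$. Therefore,

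$$
\mathbf v=\frac{F(F^{\mathrm T}F)^{-1}\mathbf w}{\mathbf w^{\mathrm T}(F^{\mathrm T}F)^{-1}\mathbf w}.
$$

The entries of $F$ and $\mathbf w$ are known to relative accuracy $c\epsilon$. Those of $F$ have modulus at most 4, and $F$ contains the identity as a submatrix. Thus $I\preceq F^{\mathrm T}F\preceq cI$.

Cholesky's method then gives $(F^{\mathrm T}F)^{-1}\mathbf w$ with normwise relative error $c\epsilon$. The same bound holds for the numerator, since $\|\mathbf x\|\leqslant\|F\mathbf x\|\leqslant c\|\mathbf x\|$ for all $\mathbf x$. It also holds for the denominator, which lies between $\|\mathbf w\|^2/c$ and $\|\mathbf w\|^2$. □
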